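# Optimal Second-Order Error and Restarting Scheme for Nonlinear Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation solves a pair of coupled equations from noisy evaluations. With $n$ samples, the optimal error covariance is $\Sigma/n$ to first order. We determine the optimal size of the next term for nonlinear equations of any Hölder smoothness $p>1$, when $n$ is known in advance. It is $\mathcal R_p(n)/n^2$, where $\mathcal R_p(n)=n^{(3-p)/2}$ for $p<3$ and $\mathcal R_p(n)=(\log n)^{p/(p-1)}$ for $p\ge 3$. The upper bound holds under Markovian noise. It is attained by a restarting scheme whose step sizes first decrease and then grow back, with an extrapolation at each restart. The lower bound holds near every smooth stable problem, for every method that evaluates each sample once. In particular, a mean square error $\epsilon$ is reached from an initial squared error $\Delta_0$ with $\operatorname{tr}\Sigma/\epsilon+\mathcal O(\log(2+\Delta_0)+\mathcal R_p(1/\epsilon))$ samples.

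## 1 Introduction

Two-time-scale stochastic approximation (SA) looks for a common root of two operators that can only be sampled. It moves a fast variable with one step size and a slow variable with a smaller one. The method underlies gradient temporal difference learning and many algorithms for min-max and bilevel optimization. A basic question is how few samples it needs when its step sizes are chosen as well as possible.

Doan [1] studied this question for linear equations with Markovian noise. He proposed to restart the step sizes, and obtained the complexity $\mathcal O(\log(\Delta_0/\epsilon)+\epsilon^{-3/2})$. The first term pays for the initial condition and the second for the noise. He left nonlinear equations as an open problem.

Asymptotic theory says that the noise should cost $\operatorname{tr}\Sigma/\epsilon$ samples, where $\Sigma$ is the Polyak–Ruppert covariance [2, 3]. What remains is the number of samples that a method wastes beyond this amount, its *deficiency* in the terminology of Hodges and Lehmann [4]. Once the leading constant is optimal, this is the quantity that separates one choice of step sizes from another. We find its optimal order for nonlinear problems.

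### 1.1 Related works

For linear two-time-scale SA with Markovian noise, the rate $1/n$ was proved in [5]. The exact leading term for the last iterate, with a remainder of order nearly $n^{-5/4}$, is given in [6]. Gaussian approximations are given in [7]. For nonlinear equations, the rate $n^{-2/3}$ of [8] was improved to $1/n$ in [9], and [10] studies how smoothness affects the first-order rate.

Second-order terms are best understood for stochastic gradient methods with independent samples. Gadat and Panloup [11] bound the mean square error of the averaged iterate by $\operatorname{tr}\Sigma/n+\mathcal O(n^{-5/4})$. The restarted method ROOT-SGD [12] has a remainder $n^{-3/2}$, up to logarithms, for the squared gradient norm. Richardson–Romberg extrapolation with a known horizon gives a remainder $n^{-3/4}$ in the *root* mean square error [13]. These three works are the closest to ours. None of them gives a mean square remainder below $n^{-3/2}$, or a lower bound on the remainder that is valid for all methods.

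We use several earlier ideas. Our restarting rule preserves the sum of all past observations, as dual averaging does [14]. We estimate derivatives by higher-order finite differences, in the spirit of [15], and we measure dependence through coupled copies, in the spirit of [16]. The lower bound uses the van Trees inequality in the form of Gill and Levit [17]. It also uses the logarithmic cumulative error of sequential root finding, which goes back to Lai and Robbins [18]; see [19] for a van Trees proof in a related model. Second-order minimax terms that depend on smoothness are known in semiparametric estimation [20].

### 1.2 Main Contribution

For a smoothness exponent $p>1$, let
$$
\mathcal R_p(n)=\begin{cases} n^{(3-p)/2}, & 1<p<3,\\ (\log n)^{p/(p-1)}, & p\ge 3.\end{cases}
$$
Theorem 1 gives a restarting scheme whose mean square error is $\operatorname{tr}\Sigma/n+\mathcal O(\mathcal R_p(n)/n^2)$ under Markovian noise. Theorem 2 shows that this remainder is locally minimax optimal for every $p$, including the power of the logarithm.

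Thus $n^{-3/2}$ is the optimal remainder when the Jacobian is only Lipschitz ($p=2$). With one more derivative, the optimal remainder falls to $(\log n)^{3/2}/n^2$. These conclusions also apply with a single time scale.

Section 2 states the problem and explains the approach. Section 3 presents the algorithm and its error bound, and Section 4 proves the lower bound. Technical lemmas are proved in Section 5 and the Appendix.

## 2 Nonlinear two-time-scale stochastic approximation

We seek $Z^*=(X^*,Y^*)\in\mathbb R^d$ such that
$$f_1(X^*,Y^*)=0,\qquad f_2(X^*,Y^*)=0 .$$
The operator $f=(f_1,f_2)$ is unknown. It has the form $f(Z)=\int F(Z,\xi)\,\pi(d\xi)$, where $\pi$ is the stationary distribution of a Markov chain $\{\xi_k\}$ with kernel $P$. At each time $k=1,\dots,n$, a method chooses one point $Z$ and observes $F(Z,\xi_k)$. The state $\xi_0$ is arbitrary.

We use the two-time-scale update in batches:
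$$
Z\leftarrow Z-\frac{D}{m}\sum_{k\in I}F(Z,\xi_k),\qquad D=\begin{bmatrix}\alpha \mathbf I&0\\0&\beta \mathbf I\end{bmatrix}. \tag{1}
$$
Here $I$ consists of the next $m$ times, so the step sizes per sample are $\alpha/m$ and $\beta/m$. An *epoch of size $m$* is a run of $L$ such updates, where $L$ is fixed below.

### 2.1 Motivating applications

Taking $F(Z,\xi)=\mathbf A(\xi)Z-b(\xi)$ gives the model of [1], which includes gradient temporal difference learning. Taking $F=(\nabla_X\ell,-\nabla_Y\ell)$ for a strongly convex–strongly concave loss $\ell$ gives stochastic gradient descent-ascent. With no slow variable, (1) is stochastic gradient descent on Markovian data. For example, ridge-regularized logistic regression with bounded features satisfies Assumptions 2 and 3 below for every $p$.

### 2.2 Main assumptions

**Assumption 1.** There is $\tau\ge1$ such that $\|P^k(\xi,\cdot)-\pi\|_{\rm TV}\le 2^{1-k/\tau}$ for all $\xi$ and $k$.

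**Assumption 2.** Let $p>1$ and $p_0=\lceil p\rceil-1$. For every $\xi$, the derivatives of $F(\cdot,\xi)$ of orders $1,\dots,p_0$ are bounded by $B$, and the one of order $p_0$ is $(p-p_0)$-Hölder with constant $B$. Moreover, $\mathbb E[\|F(Z^*,\xi_1)\|^q\mid\xi_0=\xi]\le (Bq)^q$ for all $\xi$ and $q\ge1$.

**Assumption 3.** We have $f(Z^*)=0$, and the noiseless update $T(Z)=Z-Df(Z)$ satisfies
$$\|T^L(Z)-Z^*\|\le \tfrac1{100}\|Z-Z^*\|\quad\text{for all }Z .$$

Assumption 3 says that the noiseless method converges geometrically. The usual nested strong monotonicity conditions [8] imply it for suitable $\alpha,\beta,L$; see Appendix B.

Let $A=\nabla f(Z^*)$. Differentiating Assumption 3 at $Z^*$ gives
$$\|(\mathbf I-DA)^L\|\le 1/100. \tag{2}$$
Hence $A^{-1}=\sum_{k\ge0}(\mathbf I-DA)^kD$ is bounded in terms of $B,\alpha,\beta,L$. Define
$$
\Gamma=\lim_{N\to\infty}\frac1N\operatorname{Cov}\Big(\sum_{k=1}^NF(Z^*,\xi_k)\Big),\qquad \Sigma=A^{-1}\Gamma A^{-T}.
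$$
Let $H=\nabla^2f(Z^*)$ if $p>2$, and let $H=0$ otherwise. The bilinear map $Q=\frac12A^{-1}H$ measures the curvature of the problem. We use the Frobenius norm for bilinear maps, and fix a bound $\bar Q\ge\|Q\|$ that depends only on $d,B,\alpha,\beta,L$.

We write $\|W\|_q=(\mathbb E\|W\|^q)^{1/q}$. Unless stated otherwise, constants depend only on $d,p,B,\tau,\alpha,\beta,L$ and on the moment order in use.

### 2.3 Main observations

Consider epochs of sizes $m_1,\dots,m_J$, with $N=L\sum_jm_j$ samples in total. Let epoch $j$ start at $U_{j-1}^+$ and end at $U_j$. By (1), its observations add up to $m_jD^{-1}(U_{j-1}^+-U_j)$. We restart from the extrapolated points
$$
U_0^+=U_0,\qquad U_j^+=U_j+\frac{m_j}{m_{j+1}}(U_j-U_{j-1}). \tag{3}
$$
The observations of epoch $j$ then add up to $\Theta_j-\Theta_{j-1}$, where $\Theta_j=m_jD^{-1}(U_{j-1}-U_j)$ and $\Theta_0=0$. If $m_J=1$, we obtain the exact identity
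$$
\text{sum of all $N$ observations}=\Theta:=D^{-1}(U_{J-1}-U_J). \tag{4}
$$

We now describe informally how (4) is used. Its right-hand side is of order one, whereas the noise in the sum is of order $\sqrt N$. Linearizing the sum therefore identifies the average of the query points very accurately. This is why the step sizes should be large again at the end.

The error in epoch $j$ is of order $m_j^{-1/2}$, so each epoch adds a term of order one to the linearization error. With sizes $1,2,4,\dots,4,2,1$, there are only $\mathcal O(\log n)$ epochs. Their contributions accumulate to a bias of order $\|Q\|\log n/n$.

We can spend $M$ samples to estimate $Q$ with squared error $M^{-(p-2)/p}$, and then subtract this bias. The total deficiency is about $M+M^{-(p-2)/p}\log^2n$. Its minimum over $M$ is of order $(\log n)^{p/(p-1)}$.

## 3 Restarting scheme and finite-time error bounds

**Algorithm 1 (Restarting nonlinear two-time-scale SA).** The inputs are the budget $n$, a batch size $\bar m$, a point $Z_{\rm in}$, and a bound $\Delta_0\ge\|Z_{\rm in}-Z^*\|^2$. Set $k_0=\lceil\log(2+\Delta_0)\rceil$. Set $M=\lceil\mathcal R_p(n)\rceil$ if $p\ge3$, and $M=1$ otherwise.

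1. *Forget the initial point.* From $Z_{\rm in}$, run $k_0$ epochs of size $\bar m$, followed by epochs of sizes $2^i\bar m$ for $i=1,\dots,\lceil\log_2M\rceil$. Each starts where the previous one ended. Call the final point $U_0$.

2. *Estimate the curvature.* If $p<3$, set $\hat Q=0$. Otherwise let $h=M^{-1/(2p)}$, and let $\{x_l\}$ be a fixed set of nodes on which interpolation by polynomials of degree at most $p_0$ is uniquely solvable. Average $M$ observations at each point $U_0+hx_l$ and interpolate. Let $\hat A,\hat H$ be the first two derivatives of the interpolant at $U_0$. Let $\hat Q$ be the least-norm minimizer of $\|2\hat AQ'-\hat H\|$ over $\|Q'\|\le\bar Q$.

3. *Restart with extrapolation.* Let $N$ be the largest multiple of $L$ within the remaining budget. From $U_0$, run epochs with the sizes $m_1,\dots,m_J$ of Section 3.1 and the rule (3). Let $Z_t$ and $n_t$ be the query point and the size of batch $t=1,\dots,JL$. Return
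$$
\hat Z=\bar Z+\frac1N\sum_tn_t\,\hat Q[Z_t-\bar Z,Z_t-\bar Z],\qquad \bar Z=\frac1N\sum_tn_tZ_t. \tag{5}
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There is a constant $m_*$ with the following property. For each $\bar m\ge m_*$ there is a constant $C$, depending also on $\bar m$, such that for all $n\ge C\log(2+\Delta_0)$,*
$$
\Big\|\mathbb E\big[(\hat Z-Z^*)(\hat Z-Z^*)^T\big]-\frac{\Sigma}{n}\Big\|\le C\,\frac{\log(2+\Delta_0)+\mathcal R_p(n)}{n^2}. \tag{6}
$$

**Remark 1.** The diagonal blocks of (6) give the errors of the fast and slow variables. Suppose that $\operatorname{tr}\Sigma>0$. Since $1/n+x/n^2\le1/(n-x)$ for $0\le x<n$, a mean square error $\epsilon\le1/2$ is reached with
$$
K(\epsilon)=\frac{\operatorname{tr}\Sigma}{\epsilon}+\mathcal O\big(\log(2+\Delta_0)+\mathcal R_p(1/\epsilon)\big)
$$
samples, where the implied constant also depends on $\operatorname{tr}\Sigma$. In root mean square error, the remainder is $n^{-1}$ for $p=2$ and $n^{-3/2}(\log n)^{3/2}$ for $p=3$. This compares with $n^{-3/4}$ in [13], whose smoothness assumption corresponds to $p=3$. That work has explicit constants and needs fewer moments.

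**Remark 2.** If $p\ge3$ and we simply take $\hat Q=0$, the algorithm stores only a fixed number of vectors. Inequality (13) below then gives (6) with $\log^2n$ in place of $\mathcal R_p(n)$. The mixing time enters the tuning only through $\bar m$, and overestimating it does not change the leading term.

### 3.1 Step size selection

Let $\nu\ge0$ be the largest integer with $3\cdot2^\nu-2\le N/L$. The sequence $1,2,\dots,2^\nu,\dots,2,1$ has sum $3\cdot2^\nu-2$. What is left of $N/L$ is less than $3\cdot 2^\nu$. Write it as at most two copies of $2^\nu$ plus distinct smaller powers of two, and insert each of these next to an equal entry. The resulting sizes sum to $N/L$ and satisfy
$$
m_1=m_J=1,\qquad \tfrac12\le \frac{m_{j+1}}{m_j}\le2,\qquad\text{each power of two occurs at most three times}. \tag{7}
$$
Hence $J\le C\log n$. For each $a>0$, we also have $\sum_tn_t^{-a}\le C_a$ and $\sum_tn_t^{a}\le C_aN^a$.

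### 3.2 Proof of Theorem 1

The proof rests on four lemmas. Lemmas 1–3 are proved in Section 5, and Lemma 4 in Appendix A. The first concerns Stages 1 and 2.

**Lemma 1.** *For each $q\ge4$ there is $m_*$ such that $\|U_0-Z^*\|_q\le CM^{-1/2}$ whenever $\bar m\ge m_*$. If $p\ge3$, then also $\|\hat Q-Q\|_4\le CM^{-(p-2)/(2p)}$.*

To study Stage 3, we condition on Stages 1 and 2 and relabel its samples as $\xi_1,\dots,\xi_N$. Thus $U_0$, $\hat Q$ and $\xi_0$ are fixed. We write $x\lesssim y$ if $x\le C(1+\|U_0-Z^*\|)^{c}\,y$ for constants $C,c$. These constants do not depend on $\bar m$.

Let $j(t)$ be the epoch of batch $t$, and let $\hat f_t$ be the average of $F(\cdot,\xi_k)$ over that batch. Put
$$
e_t=Z_t-Z^*,\quad \varepsilon_t=\hat f_t(Z^*),\quad G_t=\nabla\hat f_t(Z^*)-A,\quad S=\sum_{k=1}^NF(Z^*,\xi_k).
$$
Define $g_t$ and $r_t$ by
$$
\hat f_t(Z_t)=Ae_t+\varepsilon_t+g_t,\qquad g_t=G_te_t+\tfrac12H[e_t,e_t]+r_t. \tag{8}
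$$
Finally, let $p_2=\min\{p,2\}$ and $p_3=\min\{p,3\}$.

The main difficulty is the correlation between $S$ and the remainder terms, for which the Cauchy–Schwarz inequality loses a factor of up to $\sqrt N$. To control it we use copies of the run. *Copy $0$* is the actual run. For $i\ge1$, *copy $i$* sets $U_i=U_{i-1}=Z^*$ and then performs epochs $i+1,\dots,J$ with the actual samples. A superscript $(i)$ marks a quantity computed in copy $i$.

Let $W_t$ be a quantity determined by the end of epoch $j=j(t)$. We say that it has **order $a$** if, for every $q\ge2$ and uniformly in $t$ and $i$,
$$
\|W_t^{(i)}\|_q\lesssim m_j^{-a}\quad(0\le i<j),\qquad
\|W_t-W_t^{(i)}\|_q\lesssim 2^{i-j}m_i^{-1/2}m_j^{1/2-a}\quad(1\le i<j). \tag{9}
$$
The first bound is required conditionally on the samples of epochs $1,\dots,i$, uniformly in their values. By Hölder's inequality, orders add under products. Order $a$ also implies every smaller order.

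**Lemma 2.** *The quantities $e_t$ and $G_t$ have order $1/2$, and $r_t$ has order $p_3/2$. The vector $\Theta$, attached to the last batch, has order $0$. Moreover, there are deterministic matrices $\Psi_{t,k}$ with*
$$\sum_k\|\Psi_{t,k}\|\le C,\qquad \max_k\|\Psi_{t,k}\|\le C/n_t,$$
*such that, for $\ell_t=\sum_k\Psi_{t,k}F(Z^*,\xi_k)$, both $G_t(e_t-\ell_t)$ and $e_te_t^T-\ell_t\ell_t^T$ have order $p_3/2$. Here $\ell_t^{(i)}$ omits the samples of epochs $1,\dots,i$.*

**Lemma 3.** *If $W_t$ has order $a$, then $\|\mathbb E[S\otimes W_t]\|\lesssim n_t^{-a}(\sqrt{n_t}+J)$.*

For a function $\phi$ of the state, let $[\phi]_q=\sup_\xi\big(P\|\phi\|^q(\xi)\big)^{1/q}$. We call $\phi$ centered if $\pi\phi=0$.

**Lemma 4.** *The following hold for every initial state and every centered $\phi$.*

*(a) For $q\ge2$, $\big\|\sum_{k=1}^m\phi(\xi_k)\big\|_q\le C\sqrt m\,[\phi]_q$.*

*(b) For bounded scalar $\psi$, $\big\|\mathbb E\big[\psi(\xi_m)\sum_{k=1}^m\phi(\xi_k)\big]\big\|\le C[\phi]_1\sup|\psi|$.*

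*(c) $\|\mathbb E[SS^T]-N\Gamma\|\le C$.*

*(d) Let $\phi_1,\phi_2,\phi_3$ be scalar and centered, with $[\phi_l]_3\le1$. Let $(b_j)$ and $(c_k)$ be deterministic sequences with $\ell^1$ norm at most $1$ and $\ell^\infty$ norm at most $1/m$. Then*
$$\Big|\mathbb E\sum_{i,j,k\le N}b_jc_k\,\phi_1(\xi_i)\phi_2(\xi_j)\phi_3(\xi_k)\Big|\le C/m .$$

*Proof of Theorem 1.* Let $\bar e=\bar Z-Z^*$. Identity (4) reads $\sum_tn_t\hat f_t(Z_t)=\Theta$. By (8),
$$
N\bar e=-A^{-1}S+A^{-1}\Big(\Theta-\sum_tn_tg_t\Big). \tag{10}
$$
Together with (5), this gives $N(\hat Z-Z^*)=-A^{-1}S+V$, where
$$
V=A^{-1}\Theta+\sum_tn_t\Big\{(\hat Q-Q)[e_t,e_t]-A^{-1}G_te_t-A^{-1}r_t\Big\}-N\hat Q[\bar e,\bar e]. \tag{11}
$$

*Step 1: the last term of (11).* This term is present only if $p\ge3$. In that case $g_t$ has order $1$, so (10) gives $\|N\bar e+A^{-1}S\|_4\lesssim J$. Since $\|S\|_4\le C\sqrt N$ and $J\le C\sqrt N$,
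$$
\|N\hat Q[\bar e,\bar e]\|_2\lesssim1,\qquad
\big\|N\hat Q[\bar e,\bar e]-N\hat Q[A^{-1}S/N,A^{-1}S/N]\big\|_2\lesssim J/\sqrt N .
$$
Apply Lemma 4(d) with $m=N$ to the quadratic form in $S/N$, and apply the Cauchy–Schwarz inequality to the difference. This gives $\|\mathbb E[S\otimes N\hat Q[\bar e,\bar e]]\|\lesssim J$.

*Step 2: the size of $V$.* By Lemma 4(b) with $\psi=1$, the conditional mean of $n_tG_te_t$ at the start of batch $t$ has norm at most $C\|e_t\|$. We have $\sum_t\|e_t\|_2\lesssim1$. After subtracting these conditional means, we are left with $JL$ orthogonal terms, each with second moment $\lesssim1$. Hence $\|\sum_tn_tG_te_t\|_2^2\lesssim J$. Lemma 2 and the triangle inequality bound the other terms, and so
$$
\|V\|_2^2\lesssim J+J^2\|\hat Q-Q\|^2+\Big(\sum_tn_t^{1-p_3/2}\Big)^2 .
$$

*Step 3: the correlation of $V$ with $S$.* By Lemma 2, the expression in braces in (11) equals
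$$(\hat Q-Q)[\ell_t,\ell_t]-A^{-1}G_t\ell_t+W_t,$$
where $W_t$ has order $p_3/2$. The entries of $\ell_t$ and $G_t$ are sums of a bounded number of weighted sums of centered functions. Up to a constant factor, their weights satisfy the conditions of Lemma 4(d) with $m=n_t$. So the first two terms, multiplied by $S$, have expectation of norm at most $C/n_t$. Applying Lemma 3 to $W_t$ and $\Theta$, and using Step 1, we get
$$
\|\mathbb E[SV^T]\|\lesssim J+\sum_tn_t^{(3-p_3)/2}+J\sum_tn_t^{1-p_3/2}. \tag{12}
$$

*Step 4: conclusion.* If $p\ge3$, then $\sum_tn_t^{1-p_3/2}\le C$. If $p<3$, this sum is at most $CJ\max\{1,N^{1-p/2}\}$. In that case $J^2\max\{1,N^{2-p}\}\le CN^{(3-p)/2}$, because $1<p<3$. Steps 2 and 3 and Lemma 4(c) now give, conditionally on Stages 1 and 2,
$$
\big\|N^2\,\mathbb E[(\hat Z-Z^*)(\hat Z-Z^*)^T]-N\Sigma\big\|\lesssim
\begin{cases}N^{(3-p)/2},&p<3,\\ J+J^2\|\hat Q-Q\|^2,&p\ge3.\end{cases} \tag{13}
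$$

Let $c$ be the exponent of $1+\|U_0-Z^*\|$ implicit in (13). Choose $m_*$ from Lemma 1 with $q=\max\{4,2c\}$. Now take expectations over Stages 1 and 2, using the Cauchy–Schwarz inequality. For $p\ge3$,
$$
J^2\|\hat Q-Q\|_4^2\le C(\log n)^{2-(p-2)/(p-1)}=C\,\mathcal R_p(n).
$$
So in both cases the unconditional version of the left side of (13) is at most $C\mathcal R_p(n)$.

Finally, $n-N\le C(k_0+M)$, where $C$ now depends on $\bar m$. This is at most $n/2$ under the condition on $n$. Hence $\|\Sigma/N-\Sigma/n\|\le C(k_0+M)/n^2$, and (6) follows. ∎

## 4 Optimality of the restarting scheme

For the lower bound it suffices to consider $F(Z,\xi)=f(Z)+\xi$, with independent $\xi_k\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$. A *method* chooses each query $Z_k$, and finally its output $\hat Z$, as a measurable function of the earlier observations and an independent random seed. It may know $n$ and $\Gamma$, and its memory and computation are unrestricted.

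Fix an operator $f_0$ that satisfies Assumption 3 and the derivative bounds of Assumption 2 with exponent $\max\{p,3\}$. It may be linear. Let $\|\cdot\|_{C^p}$ be the largest of the supremum norms of the derivatives of orders $0,\dots,p_0$ and the Hölder constant of the last one. For $\eta\in(0,1]$, define
$$
\mathcal U=\{f:\ \|f-f_0\|_{C^p}\le\eta,\ \ f\text{ satisfies Assumption 3 with }2L\text{ in place of }L\}.
$$
Write $Z_f^*$ and $\Sigma_f$ for the root and covariance of $f$. A superscript $l$ denotes a coordinate.

**Theorem 2.** *There are $c>0$ and $n_0$, depending on $f_0,\Gamma,\eta,p$, such that for every $n\ge n_0$ there is a probability distribution $\mu$ on $\mathcal U$ with the following property. For every method using $n$ observations and every coordinate $l$,*
$$
\int\Big\{\mathbb E_f\big[(\hat Z^l-Z_f^{*l})^2\big]-\frac{(\Sigma_f)_{ll}}{n}\Big\}\,\mu(df)\ge c\,\frac{\mathcal R_p(n)}{n^2}. \tag{14}
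$$
*Consequently,*
$$
\inf_{\text{methods}}\ \sup_{f\in\mathcal U}\Big\{\mathbb E_f\|\hat Z-Z_f^*\|^2-\frac{\operatorname{tr}\Sigma_f}{n}\Big\}=\Theta\Big(\frac{\mathcal R_p(n)}{n^2}\Big),
$$
*and the same holds for the fast or the slow variable alone.*

*Proof.* Constants in this proof may depend on $f_0,\Gamma,\eta,p$. Translate the root of $f_0$ to the origin, and write $T_f(Z)=Z-Df(Z)$.

For $f\in\mathcal U$ we have $\|Z_f^*\|=\|T_f^L(Z_f^*)\|\le\|Z_f^*\|/100+C\eta$. So the roots are bounded, and Theorem 1 applies uniformly on $\mathcal U$. The second claim thus follows by summing (14) over coordinates. It remains to prove (14).

*Step 1: small perturbations are stable.* Suppose that $f-f_0$ and its first derivative are uniformly small. Then $T_f^{2L}$ and its derivative are uniformly close to those of $T_{f_0}^{2L}$. By the inverse function theorem, $f$ has a root $Z_f^*$ close to $0$.

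By (2), $\|\nabla T_{f_0}^{2L}\|\le1/200$ on a fixed ball around $0$. So $T_f^{2L}$ is $\frac1{100}$-Lipschitz on that ball. Outside the ball,
$$\|T_f^{2L}(Z)-Z_f^*\|\le10^{-4}\|Z\|+o(1)\le\tfrac1{100}\|Z-Z_f^*\|,$$
where $o(1)$ vanishes with the perturbation. Hence $f$ satisfies Assumption 3 with $2L$.

*Step 2: integration by parts.* We will use families $f_\vartheta$ indexed by a cube $[-w,w]^K$, with $\nabla_\vartheta f_\vartheta(Z)$ bounded and continuous. Give $\vartheta$ the density
$$\mu(\vartheta)=\prod_iw^{-1}\cos^2\Big(\frac{\pi\vartheta_i}{2w}\Big).$$
It vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\mu\|^2=K\pi^2/w^2$. Expectations below include $\vartheta$.

Let $u$ be the $l$th coordinate vector, and put $\theta=u^TZ^*_{f_\vartheta}$ and $\sigma^2=u^T\Sigma_{f_\vartheta}u$. For a $C^1$ vector field $v$ on the cube, write $\partial_v=v\cdot\nabla_\vartheta$ and
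$$
\Lambda_k=\operatorname{div}v+\partial_v\log\mu+\sum_{i\le k}\xi_i^T\Gamma^{-1}\partial_vf_\vartheta(Z_i).
$$
Let $\mathsf p$ be the joint density of $\vartheta$ and the first $k$ observations, given the seed. Then $\Lambda_k=\operatorname{div}_\vartheta(v\mathsf p)/\mathsf p$.

Let $\hat\theta$ be a square integrable function of these observations and the seed, and let $\varphi\in C^1$ have a bounded derivative. Integration by parts in $\vartheta$ and the orthogonality of martingale differences give
$$
\mathbb E[\varphi(\hat\theta-\theta)\Lambda_k]=\mathbb E[\varphi'(\hat\theta-\theta)\,\partial_v\theta],\qquad
\mathbb E\Lambda_k^2=\mathbb E\Lambda_0^2+\sum_{i\le k}\mathbb E\big\|\Gamma^{-1/2}\partial_vf_\vartheta(Z_i)\big\|^2. \tag{15}
$$
We may assume that $\hat Z^l$ is square integrable, since otherwise (14) is trivial. Take $\varphi(x)=x$ and expand $\mathbb E(\hat Z^l-\theta-\Lambda_n/n)^2\ge0$. We obtain
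$$
n^2\,\mathbb E(\hat Z^l-\theta)^2\ge2n\,\mathbb E[\partial_v\theta]-\mathbb E\Lambda_n^2. \tag{16}
$$

*Step 3: the case $p\ge3$.* For small $h>0$, let $\psi_i(Z)=\tanh(Z^i/h)$ and
$$
f_\vartheta=f_0+a+\sum_{i=1}^d(b_i\psi_i+b_i'\psi_i^2).
$$
Here $\vartheta$ lists the vectors $a,b_i,b_i'\in\mathbb R^d$, and $w=c_0h^p$. Then $\|f_\vartheta-f_0\|_{C^p}\le Cc_0$, and $f_\vartheta-f_0$ and its first derivative are $\mathcal O(h^{p-1})$. Fix $c_0$ with $Cc_0\le\eta$. By Step 1, $f_\vartheta\in\mathcal U$ for small $h$.

The root of $f_\vartheta$ is $\mathcal O(h^p)$. By the implicit function theorem, it has a bounded derivative in $\vartheta$. The Jacobian $A_\vartheta$ at the root is close to $\nabla f_0(0)$, so $c\le\sigma^2\le C$.

Let $y=\Gamma A_\vartheta^{-T}u$ and $\psi_*=\tanh(\theta/h)$. Define $v$ by giving it the components
$$-(1-\psi_*^2/4)\,y,\qquad -\psi_*y/2,\qquad y/4$$
along $a$, $b_l$, $b_l'$ respectively, and zero elsewhere. Then
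$$
\partial_vf_\vartheta(Z)=-y\,(1-\chi(Z)),\qquad \chi(Z)=\tfrac14(\psi_l(Z)-\psi_*)^2\in[0,1].
$$
Since $\chi$ vanishes at the root, $\partial_v\theta=u^TA_\vartheta^{-1}y=\sigma^2$. Also,
$$\|\Gamma^{-1/2}\partial_vf_\vartheta\|^2=\sigma^2(1-\chi)^2\le\sigma^2(1-\chi).$$
The field $v$ is bounded and its derivative is $\mathcal O(1/h)$, so $\mathbb E\Lambda_0^2\le Ch^{-2p}$. By (15) and (16),
$$
n^2\,\mathbb E(\hat Z^l-\theta)^2-n\,\mathbb E\sigma^2\ge c\sum_{k=1}^n\mathbb E\chi(Z_k)-Ch^{-2p}. \tag{17}
$$

Next we show that the queries cannot make $\chi$ too small. Let $\hat\theta_k$ be the projection of $Z_k^l$ onto $[-h,h]$. Since $|\theta|\le h$ and $\tanh$ is increasing, $\chi(Z_k)\ge c\,h^{-2}(\hat\theta_k-\theta)^2$. By (15) and the Cauchy–Schwarz inequality,
$$
\mathbb E(\hat\theta_k-\theta)^2\ge\frac{(\mathbb E\sigma^2)^2}{\mathbb E\Lambda_k^2}\ge\frac{c}{k+h^{-2p}} .
$$
If $h^{-2p}\le\sqrt n$, the right side of (17) is therefore at least $c\,h^{-2}\log n-Ch^{-2p}$. Choose $h$ so that $h^{-(2p-2)}=(c/2C)\log n$. For large $n$, this choice is admissible and gives the lower bound $c'(\log n)^{p/(p-1)}$.

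*Step 4: the case $p<3$.* Let $\zeta:\mathbb R^d\to\mathbb R^d$ be smooth and supported in the unit ball, with $\zeta(x)=x$ near $0$. For $\vartheta\in[-w,w]^d$, let $A_\vartheta=\nabla f_0(\vartheta)$ and
$$
f_\vartheta(Z)=f_0(Z)-f_0(\vartheta)+c_0h^pA_\vartheta\,\zeta\big((Z-\vartheta)/h\big).
$$
Fix $w$ and $c_0$ small. By Step 1, $f_\vartheta\in\mathcal U$ for small $h$. Its root is $\vartheta$, and its Jacobian there is $(1+\kappa)A_\vartheta$, where $\kappa=c_0h^{p-1}$.

Take $v=A_\vartheta^{-1}\Gamma A_\vartheta^{-T}u$ and put $s=u^Tv$. Then $\partial_v\theta=s=(1+\kappa)^2\sigma^2$. Hence $s\ge c$ and $s-\sigma^2\ge c\kappa$. Moreover,
$$\partial_vf_\vartheta(Z)=-A_\vartheta v+\mathcal O(\kappa)\,\mathbf 1\{\|Z-\vartheta\|\le h\}.$$
Since $\|\Gamma^{-1/2}A_\vartheta v\|^2=s$, (15) gives
$$
\mathbb E\Lambda_n^2\le C+n\,\mathbb Es+C\kappa\sum_{k=1}^n\mathbb P(|Z_k^l-\theta|\le h)\le Cn .
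$$
Now use (15) with $\varphi(x)=\tanh(x/h)$ and $\hat\theta=Z_k^l$. This gives
$$\mathbb P(|Z_k^l-\theta|\le h)\le Ch\,\mathbb E|\Lambda_n|\le Ch\sqrt n .$$
By (16),
$$
n^2\,\mathbb E(\hat Z^l-\theta)^2-n\,\mathbb E\sigma^2\ge n\kappa\,(c-Ch\sqrt n)-C .
$$
Choose $h=c/(2C\sqrt n)$. For large $n$, the right side is at least $c'n^{(3-p)/2}$. ∎

**Remark 3.** The two regimes have different causes. For $p<3$, the slope at the root can differ from the slope at all distances that $n$ samples can resolve. For $p\ge3$, the search for the root must visit points whose squared errors sum to order $\log n$, and the unknown curvature contaminates those observations. Theorem 2 concerns one evaluation per sample, as in (1). It does not cover methods that evaluate the same sample at several points, such as those of [12, 13].

## 5 Proofs of Technical Lemmas 1–3

### 5.1 Preliminaries

Consider an epoch of size $m$ that starts at $U^+$ and ends at $U$. Each query point $Z$ is known at the start of its batch. By Lemma 4(a), the batch average differs from $f(Z)$ by at most $Cm^{-1/2}(1+\|Z-Z^*\|_q)$ in $L^q$. Since $T$ is Lipschitz, induction over the $L$ updates and Assumption 3 give
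$$
\begin{aligned}
\|Z-Z^*\|_q&\le C\big(\|U^+-Z^*\|_q+m^{-1/2}\big)\quad\text{for each query point }Z,\\
\|U-Z^*\|_q&\le\big(\tfrac1{100}+Cm^{-1/2}\big)\|U^+-Z^*\|_q+Cm^{-1/2}.
\end{aligned} \tag{18}
$$

In Stage 3, set $U_{-1}=U_0$ and $m_0=1$. By (3) and (7),
$$\|U_j^+-Z^*\|\le3\|U_j-Z^*\|+2\|U_{j-1}-Z^*\|.$$
The same inequality holds for the differences between two copies. We combine it with the following fact about nonnegative numbers:
$$
x'\le\tfrac1{64}(3x+2y)+z\quad\Longrightarrow\quad x'+\tfrac18x\le\tfrac14\big(x+\tfrac18y\big)+z. \tag{19}
$$
Finally, (7) implies
$$m_l^{-a}\le2^{a(j-l)}m_j^{-a}\qquad\text{for }l\le j\text{ and }a\ge0. \tag{20}$$

### 5.2 Proof of Lemma 1

Choose $m_*$ so that the contraction factor in (18) is at most $1/4$ for $m\ge m_*$. After $k_0$ epochs, the $L^q$ error is at most $4^{-k_0}\sqrt{\Delta_0}+C\le C$. During the doubling epochs it satisfies $x_i\le x_{i-1}/4+C2^{-i/2}$. This proves the first claim.

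Let $p\ge3$. By Lemma 4(a) and Assumption 2, the average at each node differs from the Taylor polynomial of $f$ at $U_0$ of degree $p_0$ by at most $C(M^{-1/2}+h^p)=2Ch^p$ in $L^4$. Interpolation on fixed nodes is a bounded linear map. After rescaling by $h$, we get
$$\|\hat A-\nabla f(U_0)\|_4+\|\hat H-\nabla^2f(U_0)\|_4\le Ch^{p-2}.$$
Both derivatives are Lipschitz, so replacing $U_0$ by $Z^*$ costs at most $CM^{-1/2}\le Ch^{p-2}$.

Since $Q$ is feasible in Stage 2 and $2AQ=H$,
$$
\|2A(\hat Q-Q)\|\le\|2\hat A\hat Q-\hat H\|+2\bar Q\|\hat A-A\|+\|\hat H-H\|\le4\bar Q\|\hat A-A\|+2\|\hat H-H\| .
$$
The second claim follows. ∎

### 5.3 Proof of Lemma 2

*Moments.* In any copy, let $y_j=\|U_j-Z^*\|_q+\frac18\|U_{j-1}-Z^*\|_q$. By (18) and (19),
$$y_j\le y_{j-1}/4+Cm_j^{-1/2}$$
whenever $m_j$ exceeds a constant that depends on $q$. By (7), only a bounded number of epochs fail this condition. For those, the same inequality holds with a constant in place of $1/4$. Iterating and using (20) gives
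$$y_j\lesssim m_j^{-1/2},\qquad \|e_t^{(i)}\|_q\lesssim n_t^{-1/2}. \tag{21}$$
These bounds hold from every starting state of the chain, as (9) requires. The quantities $G_t$ and $\varepsilon_t$ are the same in all copies, and they have order $1/2$ by Lemma 4(a).

*Coupling.* Fix $i\ge1$. For a batch $t$ after epoch $i$, the update multiplies $e_t-e_t^{(i)}$ by $\mathbf I-DA_t$. Here $A_t$ is the average of $\nabla\hat f_t$ along the segment between the two query points. Thus
$$
\|A_t\|\le B,\qquad\|A_t-A\|\le\|G_t\|+B\big(\|e_t\|+\|e_t^{(i)}\|\big)^{p_2-1}.
$$
By (2), there is a constant $\eta_0>0$ such that any product of $L$ such factors with $\|A_t-A\|\le\eta_0$ has norm at most $1/64$. Call an epoch *bad* if $\|A_t-A\|>\eta_0$ for one of its batches. By (21) and Markov's inequality with a high moment, epoch $j$ is bad with probability $\lesssim m_j^{-a}$, for any fixed $a>0$.

Let $\mathcal B$ be the number of bad epochs. If $\mathcal B>3k$, then by (7) some bad epoch has size at least $2^k$. Hence $\mathbb P(\mathcal B>3k)\lesssim2^{-ak}$. Since $a$ is arbitrary, $\|K^{\mathcal B}\|_q\lesssim1$ for every constant $K\ge1$.

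Let $\delta_j=\|U_j-U_j^{(i)}\|+\frac18\|U_{j-1}-U_{j-1}^{(i)}\|$. If epoch $j$ is not bad, (19) gives $\delta_j\le\delta_{j-1}/4$. In every epoch, $\delta_j\le K\delta_{j-1}/4$ for a constant $K\ge1$. So, for $j=j(t)>i$,
$$
\|e_t-e_t^{(i)}\|+\delta_j\le C\,4^{i-j}K^{\mathcal B}\delta_i .
$$
By (21) and Hölder's inequality, the right side is $\lesssim4^{i-j}m_i^{-1/2}$ in every $L^q$. Therefore $e_t$ has order $1/2$ and $\Theta$ has order $0$.

*The remainder $r_t$.* Let
$$R(e,\xi)=F(Z^*+e,\xi)-F(Z^*,\xi)-\nabla F(Z^*,\xi)e,$$
let $\bar R(e)$ be its mean under $\pi$, and let $r(e)=\bar R(e)-\frac12H[e,e]$. These functions vanish at $e=0$. By Assumption 2,
$$
\begin{aligned}
\|R(e,\xi)-R(e',\xi)\|&\le C(\|e\|+\|e'\|)^{p_2-1}\|e-e'\|,\\
\|r(e)-r(e')\|&\le C(\|e\|+\|e'\|)^{p_3-1}\|e-e'\|.
\end{aligned}
$$
Now $r_t$ is the sum of $r(e_t)$ and the batch average of $R(e_t,\xi_k)-\bar R(e_t)$. The first part has order $p_3/2$ by Hölder's inequality.

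For the second part, condition on the start of the batch, which fixes $e_t$ and $e_t^{(i)}$. Apply Lemma 4(a) to each copy and to the difference of two copies. This gains a factor $n_t^{-1/2}$, so the second part has order $(1+p_2)/2\ge p_3/2$. Hence $r_t$ has order $p_3/2$. By (8), $g_t$ has order $p_2/2$.

*Linearization.* Regard $\varepsilon_s+g_s$ in (8) as an input to the linear recursion with matrix $\mathbf I-DA$ and restarting rule (3). By (2) and (19), there are deterministic matrices $\Phi_{t,s}$ such that
$$
e_t=\Phi_{t,0}(U_0-Z^*)+\sum_{1\le s<t}\Phi_{t,s}(\varepsilon_s+g_s),\qquad\|\Phi_{t,s}\|\le C\,4^{j(s)-j(t)},
$$
where $j(0)=0$. Copy $i\ge1$ obeys the same formula with its own inputs, restricted to $j(s)>i$.

Such sums preserve every order $a\in[1/2,1]$. Indeed, (20) gives $\sum_{l\le j}4^{l-j}m_l^{-a}\le2m_j^{-a}$, which proves the first bound in (9). For the second bound, (20) gives
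$$
\sum_{l\le i}4^{l-j}m_l^{-a}+\sum_{i<l\le j}4^{l-j}\,2^{i-l}m_i^{-1/2}m_l^{1/2-a}\le C\,2^{i-j}m_i^{-1/2}m_j^{1/2-a}.
$$
The initial term is included here as an input in epoch $l=0$.

Set $\ell_t=\sum_{1\le s<t}\Phi_{t,s}\varepsilon_s$. Then $\ell_t$ has order $1/2$, and $e_t-\ell_t$ has order $p_2/2$. By the product rule, $G_t(e_t-\ell_t)$ and $e_te_t^T-\ell_t\ell_t^T$ have order $(1+p_2)/2\ge p_3/2$. Finally, $\Psi_{t,k}=\Phi_{t,s}/n_s$ for $k$ in batch $s<t$, and $\Psi_{t,k}=0$ otherwise. The bounds on $\Psi_{t,k}$ follow from those on $\Phi_{t,s}$ and (20). ∎

### 5.4 Proof of Lemma 3

Let $j=j(t)$, and write $S=\sum_iS_i$, where $S_i$ is the sum over epoch $i$.

By Lemma 4(b), the conditional mean of $\sum_{i>j}S_i$ at the end of epoch $j$ is bounded. These epochs therefore contribute $\lesssim m_j^{-a}$. By Lemma 4(a) and the Cauchy–Schwarz inequality, $S_j$ contributes $\lesssim m_j^{1/2-a}$.

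For $i<j$, the same inequality and (9) give
$$\|\mathbb E[S_i\otimes(W_t-W_t^{(i)})]\|\lesssim2^{i-j}m_j^{1/2-a}.$$
The quantity $W_t^{(i)}$ depends only on samples after epoch $i$. By the Markov property, its conditional mean at the end of epoch $i$ is a function of the last state of that epoch. By (9), this function is uniformly $\lesssim m_j^{-a}$. Lemma 4(b) then gives $\|\mathbb E[S_i\otimes W_t^{(i)}]\|\lesssim m_j^{-a}$. Summing over $i$ proves the lemma. ∎

## 6 Conclusion

For a known horizon and one evaluation per sample, we have found the optimal second-order error of nonlinear two-time-scale SA at every level of smoothness. The number of wasted samples is polynomial in $n$ below smoothness three, and of order $(\log n)^{p/(p-1)}$ from three onward. A restarting scheme attains these orders under Markovian noise, at a logarithmic cost for the initial condition.

We have not tracked how the constants depend on the dimension, the conditioning or the mixing time. It also remains open whether the same rates hold when the kernel of the chain depends on the iterates, as it does in actor-critic methods.

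## Appendix A: Proof of Lemma 4

Let $\lambda=2^{-1/\tau}$. For any $\phi$, the function $P\phi$ is bounded by $[\phi]_1$ and has mean $\pi\phi$. So Assumption 1 gives
$$
\|\pi\phi\|\le[\phi]_1,\qquad \sup_\xi\|P^k\phi(\xi)-\pi\phi\|\le C\lambda^k[\phi]_1\quad(k\ge1). \tag{22}
$$

(a) The function $g=\sum_{k\ge1}P^k\phi$ is bounded by $C[\phi]_1$ and satisfies $P(\phi+g)=g$. Hence the terms $\phi(\xi_k)+g(\xi_k)-g(\xi_{k-1})$ are martingale differences with $L^q$ norm at most $C[\phi]_q$. The Burkholder and Minkowski inequalities give the claim.

(b) Write $\psi=\pi\psi+(\psi-\pi\psi)$ and condition on $\xi_k$. This gives
$$\|\mathbb E[\phi(\xi_k)\psi(\xi_m)]\|\le C(\lambda^k+\lambda^{m-k})[\phi]_1\sup|\psi|.$$
Now sum over $k$.

(c) Let $\phi_1,\phi_2$ be coordinates of $F(Z^*,\cdot)$, and let $i\le j$. The function $g=\phi_1P^{j-i}\phi_2$ satisfies $[g]_1\le C\lambda^{j-i}$. By (22),
$$\mathbb E[\phi_1(\xi_i)\phi_2(\xi_j)]=\pi g+\mathcal O(\lambda^j).$$
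The errors have a bounded sum over $i\le j$. The stationary covariances $\pi g$ decay geometrically in $j-i$. Summed over all pairs of times, they give the corresponding entry of $N\Gamma$ up to a bounded error.

(d) First let $i\le j\le k$, and put $g=\phi_2P^{k-j}\phi_3$. Then $[g]_{3/2}\le C\lambda^{k-j}$. Split $g$ into $g-\pi g$ and $\pi g$. Using (22), and Hölder's inequality when $i=j$, we get
$$|\mathbb E[\phi_1(\xi_i)g(\xi_j)]|\le C(\lambda^{k-i}+\lambda^{i+k-j}).$$
For indices in any order, the absolute value of the third moment is therefore at most
$$
C\big(\lambda^{\max\{i,j,k\}-\min\{i,j,k\}}+\lambda^{i+|j-k|}+\lambda^{j+|i-k|}+\lambda^{k+|i-j|}\big).
$$
Multiply by $|b_jc_k|$ and sum. Each of the first three terms gives at most $C\max_j|b_j|\sum_k|c_k|$. The last gives at most $C\max_k|c_k|\sum_j|b_j|$. All four are at most $C/m$. ∎

## Appendix B: Nested strong monotonicity implies Assumption 3

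Let $f$ be $B$-Lipschitz. Suppose that $f_1(\cdot,Y)$ is $\gamma$-strongly monotone for each $Y$. Its root $x(Y)$ is then $(B/\gamma)$-Lipschitz in $Y$. Suppose also that
$$\langle f_2(x(Y),Y),\,Y-Y^*\rangle\ge\rho\|Y-Y^*\|^2$$
for some $\rho>0$.

Put $\hat x=\|X-x(Y)\|$ and $\hat y=\|Y-Y^*\|$, and take $\alpha=\gamma/B^2$. For small $\beta$, one application of $T$ gives
$$
\hat x^+\le(1-\alpha\gamma/2)\hat x+K\beta(\hat x+\hat y),\qquad \hat y^+\le(1-\beta\rho/2)\hat y+B\beta\hat x,
$$
where $K>0$ depends only on $B$ and $\gamma$. When $\beta$ is small enough, the function $\hat y+\rho\hat x/(4K)$ therefore contracts by the factor $1-\beta\rho/4$. This function is bounded above and below by constant multiples of $\|Z-Z^*\|$. Hence Assumption 3 holds for $L$ large enough. ∎
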